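# The Permutation Distribution for Matching as a Universal Convolution Root

Claude

*Autonomous unpublished manuscript*

**Summary -** The permutation test for matching refers the total similarity of $n/2$ given pairs to its distribution $F$ under a random pairing. We ask what $F$ says about the corresponding test when each subject has $d$ neighbors instead of one. For every $d$-regular graph of neighbors and every array of similarities, the null distribution is close to the $d$-fold convolution of $F$. No moment conditions are imposed, and neither distribution need be near the normal. For fixed $d\ge2$ and each graph, the largest possible Kolmogorov distance has exact order $1/n+t/n^{3/2}$, where $t$ is the number of triangles.

## 1 Introduction

Three examples lead to the question studied here.

**Example 1.** Goldstein and Rinott (2003) test for copying among $n$ students seated in pairs. A similarity $e_{ij}=e_{ji}$ is computed for every two exams. The sum of the similarities of the seated pairs is then referred to the distribution function $F$ of

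$$V=\sum_{i<\pi(i)}e_{i\pi(i)},$$

where $\pi$ is uniform over the involutions without fixed points, that is, over the perfect matchings. (Their statistic is $2V$.)

**Example 2.** The same students might sit around one large table, or at tables of three or four. Each seating plan has its own permutation test and its own null distribution. If everyone has $d$ neighbors, one might hope to treat the plan as $d$ independent pairings. However, tables of three contain no perfect matching. Tables of four split into three perfect matchings, but any two of these determine the third.

**Example 3.** Suppose the subjects are of two types, and $e_{ij}$ indicates that $i$ and $j$ differ in type. Then $F$ is the null distribution of the cross-match statistic of Rosenbaum (2005), while the statistic for one large table is the number of runs on a circle. When the rarer type has about $\sqrt n$ members, neither statistic is approximately normal, so normal approximation cannot relate them.

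We ask whether the matching distribution determines the null distribution of every such plan, whatever the array may be.

Let $n$ be even. For a loopless multigraph $G$ on $\{1,\dots,n\}$, whose vertices we call *seats*, set

$$U_G=\sum_{ab\in G}e_{\sigma(a)\sigma(b)},\qquad F_G(x)=P(U_G\le x),$$

where edges are counted with multiplicity and $\sigma$ is uniform over $S_n$. We call $\sigma(a)$ the occupant of seat $a$. Fix $d\ge2$, and call a loopless $d$-regular multigraph $H$ a *plan*. Let $m(H)$ be the number of edges minus the number of adjacent pairs, so that $H$ is simple exactly when $m(H)=0$. Let $t(H)$ be the number of triples of pairwise adjacent seats.

Much is known about limit laws for such statistics. Goldstein and Rinott (2003) bounded the distance from $F$ to the normal, and Ghosh (2009) obtained a third moment bound. Kolchin and Chistyakov (1973) studied permutations with one cycle, and Goldstein (2005) treated distributions constant on cycle type. For general graphs see Barbour and Eagleson (1986), Zhao, Bai, Chao and Liang (1997), and Barbour and Chen (2005). For $e_{ij}=|i-j|$, Cai, Guo and Zhu (2026) show that simple regular graphs of the same degree $o(n)$ give the same mean, variance and normal limit. One can compare two plans by passing through the normal, but the third moment bounds are never of smaller order than $n^{-1/2}$, and for general arrays they do not tend to zero.

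Closer in spirit are the uniform limit theorems for independent sums. Arak (1980) and Zaitsev (1988) showed that if a distribution has a nonnegative characteristic function, then its $n$th convolution power is within $C/n$ of the accompanying compound Poisson law and of the next power, respectively. We have not found the relation below in either literature.

Write $\|\cdot\|$ for the supremum norm, and let

$$\delta(H)=\sup_{e}\|F_H-F^{*d}\|,$$

the supremum being over all real symmetric arrays.

**Theorem 1** *There exist positive constants $c_1,c_2,n_0$, depending only on $d$, such that every plan $H$ satisfies*

$$\delta(H)\le c_2\left(\frac{1+m(H)}{n}+\frac{t(H)}{n^{3/2}}\right),\tag{1}$$

*and every simple plan with $n\ge n_0$ satisfies*

$$\delta(H)\ge c_1\left(\frac1n+\frac{t(H)}{n^{3/2}}\right).\tag{2}$$

Since $t(H)\le d^2n$, critical values taken from $F^{*d}$ have level error $O(n^{-1/2})$ for all simple plans, and $O(n^{-1})$ for those without triangles. In particular, let $\pi$ be uniform over the permutations with one cycle. Then, for every symmetric array, the distribution of $\sum_i e_{i\pi(i)}$ is within $C/n$ of $F*F$, and this order is optimal. Averaging (1) over cycle types gives the same upper bound for a uniform derangement.

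Taking $d$th roots of characteristic functions gives a further consequence. For any sequence of arrays and simple plans, $U_H$ is asymptotically normal under some centering and scaling if and only if $V$ is.

Regularity cannot be dropped. If $e_{ij}=x_i+x_j$ then $V$ is constant, whereas $U_G$ is constant for all such arrays only when $G$ is regular. Nor can total variation replace the Kolmogorov distance, since for rationally independent $e_{ij}$, $i<j$, nonisomorphic plans have mutually singular distributions. We have not evaluated the constants.

## 2 Proof of Theorem 1

We pass from one plan to another by $O(n)$ *switches*, each replacing edges $ab,a'b'$ on four distinct seats by $ab',a'b$. For matchings this is the move in the exchangeable pair of Goldstein and Rinott (2003). The main point is that, by symmetry, the effect of a typical switch is a sum of fourth differences of a distribution function, and that each differencing gains a factor $n^{-1/2}$.

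Section 2.1 bounds such differences, and Section 2.2 applies the bound to a switch. We prove (1) in Section 2.3 and (2) in Section 2.4.

### 2.1 Differences of a Distribution Function

For a finite real sequence $w=(w_1,\dots,w_N)$, let $\mu_w$ be the law of $\sum_i\epsilon_iw_i$, where the $\epsilon_i$ are independent and uniform on $\{0,1\}$. Let $\delta_v$ be the unit mass at $v$. In this subsection constants $C$ depend only on $k$.

**Lemma 1** *Fix $k\ge1$. To each $w$ one can assign a function $\alpha_w:\mathbb R\to[0,1]$, not depending on the order of the terms of $w$, with the following properties.*

*(a) $\alpha_w(v-v')\le\alpha_w(v)+\alpha_w(v')$, and $\alpha_w\le2\alpha_{w^+}$ if $w^+$ is $w$ with one term added.*

*(b) $\sum_i\alpha_w(w_i)^2\le C$.*

*(c) For all real $v_1,\dots,v_k$, the signed measure $\nu=\mu_w*(\delta_0-\delta_{v_1})*\cdots*(\delta_0-\delta_{v_k})$ satisfies*

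$$\sup_x|\nu(-\infty,x]|\le C\prod_{j=1}^k\alpha_w(v_j).$$

The usual smoothing inequality loses a term of the size of the largest atom, which is too much here. Following an idea of Arak (see Arak and Zaitsev 1988), we exploit the arithmetic structure that a large concentration forces on $w$. We find that structure by the greedy argument of inverse Littlewood–Offord theory (Tao and Vu 2009). The symmetric shift in the proof of (b) is familiar for Gaussian measures on lattices (Banaszczyk 1993).

**Proof**: Let $\tau$ range over the integer powers of 2, and set

$$s(y)=|\sin(y/2)|,\qquad\psi(\xi)=\frac14\sum_is(w_i\xi)^2,\qquad\Lambda_\tau(\xi)=1+\tau^2\xi^2.$$

Then $|\hat\mu_w|\le e^{-2\psi}$. Moreover, $e^{-\psi}$ is the characteristic function of $Y=\sum_iw_iZ_i$, where the $Z_i$ are independent, each the difference of two independent Poisson variables with mean $1/16$. With the Cauchy density $p_\tau=\tau/(\pi\Lambda_\tau)$, let

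$$q(\tau)=\int e^{-\psi}p_\tau=Ee^{-|Y|/\tau}\in(0,1],$$

and define

$$\alpha_w(v)=\sup_{\tau,\ \xi\in\mathbb R}\ \frac{q(\tau)^{1/(2k)}\,s(v\xi)}{(1+\psi(\xi))\Lambda_\tau(\xi)}.\tag{3}$$

Part (a) holds because $s$ is even and subadditive, and an added term increases $\psi$ by at most $1/4$.

Given a cutoff $\tau_*>0$, group the scales into the sets

$$T_\ell=\{\tau\ge\tau_*:e^{-\ell}<q(\tau)\le e^{1-\ell}\},\qquad\ell=1,2,\dots.$$

We discard the empty sets and let $\tau_\ell=\min T_\ell$. No constant below depends on $\tau_*$.

*Proof of (b).* For $\kappa\in\{1,2,4,\dots\}$, let $h$ be the probability density proportional to $e^{-\psi/\kappa}p_\tau$, and set $b_{\tau,\kappa}(v)=\int s(v\eta)^2h(\eta)\,d\eta$. By Jensen's inequality,

$$\sum_ib_{\tau,\kappa}(w_i)=4\int\psi h\le4\kappa\log\int e^{\psi/\kappa}h\le4\kappa\log\frac1{q(\tau)}.\tag{4}$$

We have the elementary inequalities

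$$\psi(\eta+\xi)+\psi(\eta-\xi)\le2\psi(\eta)+2\psi(\xi),\qquad p_\tau(\eta\pm\xi)\ge\frac{p_\tau(\eta)}{2\Lambda_\tau(\xi)}.$$

By convexity of the exponential they give

$$h(\eta)\le K\{h(\eta+\xi)+h(\eta-\xi)\},\qquad K=\Lambda_\tau(\xi)e^{\psi(\xi)/\kappa}.$$

Integrating $s(v\xi)^2\le2s(v\eta)^2+2\min_\pm s(v(\eta\pm\xi))^2$ against $h(\eta)$ therefore yields

$$s(v\xi)^2\le(2+4K)\,b_{\tau,\kappa}(v)\le6K\,b_{\tau,\kappa}(v).\tag{5}$$

Given $\tau\in T_\ell$ and $\xi$, apply (5) at the scale $\tau_\ell$, choosing $\kappa\le1+\psi(\xi)<2\kappa$. The square of the supremum in (3), restricted to $\tau\ge\tau_*$, is then at most

$$C\sum_{\ell,\kappa}e^{-\ell/k}\kappa^{-2}\,b_{\tau_\ell,\kappa}(v).$$

By (4), its sum over $v=w_1,\dots,w_N$ is at most $C\sum_{\ell,\kappa}\ell e^{-\ell/k}\kappa^{-1}\le C$. Letting $\tau_*\downarrow0$ proves (b).

*Proof of (c).* Put $A=\prod_j\alpha_w(v_j)$. It suffices to bound $\nu(-\infty,x)$ for all $x$. Fix a smooth function $g$, supported in $[1/2,2]$, with $\sum_\tau g(y/\tau)=1$ for $y>0$. For a set $L$ of indices, form $\psi_L,Y_L,q_L,\nu_L$ from the subsequence $(w_i)_{i\in L}$, and let

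$$I_\tau^L(x)=\int g\left(\frac{x-y}{\tau}\right)\nu_L(dy).$$

We omit $L$ when it contains all indices. Then $\nu(-\infty,x)=\sum_\tau I_\tau(x)$, with finitely many nonzero terms. Taking $\tau_*$ below the scales of all these terms, it suffices to show that

$$\Big|\sum_{\tau\in T_\ell}I_\tau(x)\Big|\le C\ell^2e^{-\ell/2}A.\tag{6}$$

(i) We first bound a single term. Suppose that $\sum_{i\notin L}w_i^2\le\tau^2$. Then $1+\psi\le(1+\psi_L)\Lambda_\tau$. Also $E|Y-Y_L|\le\tau$, so independence and Jensen's inequality give $q(\tau)\ge e^{-1}q_L(\tau)$. By (3),

$$|\hat\nu_L(\xi)|\le2^ke^{-2\psi_L(\xi)}\prod_js(v_j\xi)\le CA\,q(\tau)^{-1/2}e^{-\psi_L(\xi)}\Lambda_\tau(\xi)^{2k}.$$

Since $|\hat g(\tau\xi)|\le C\Lambda_\tau(\xi)^{-2k-1}$, Fourier inversion gives

$$\|I^L_\tau\|\le CA\,q(\tau)^{-1/2}q_L(\tau)\le CA\,q(\tau)^{1/2}.\tag{7}$$

(ii) We next describe $w$ at the scale $\rho=\tau_\ell$. Let $Q(Y,\rho)=\sup_yP(y\le Y\le y+\rho)$. Splitting the line into intervals of length $\rho$ shows that

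$$e^{-\ell}<q(\rho)\le4Q(Y,\rho).\tag{8}$$

The Kolmogorov–Rogozin inequality (Petrov 1975, Chapter III) states that for independent $Y_i$ and $0<\rho_i\le\rho$,

$$Q\Big(\sum_iY_i,\rho\Big)\le C\rho\Big(\sum_i\rho_i^2\,(1-Q(Y_i,\rho_i))\Big)^{-1/2}.$$

Apply it to the terms $w_iZ_i$ with $w_i\ne0$, taking $\rho_i=\min(|w_i|/2,\rho)$. By (8), there is an integer $M\ge1$ with

$$\sum_i\min(1,w_i^2/\rho^2)\le M\le Ce^{2\ell}.\tag{9}$$

Let $u_1,\dots,u_r$ be a maximal subsequence of $w$ whose $2^r$ subset sums are pairwise more than $\rho$ apart. By maximality, each $w_i$ is within $\rho$ of a combination of the $u_j$ with coefficients in $\{0,\pm1\}$.

To bound $r$, let $\omega=P(Z_1=1)\le P(Z_1=0)$. The law of each $Z_i$ is a mixture giving weight $2\omega$ to the uniform law on $\{0,1\}$. Condition on which of the $r$ variables attached to the $u_j$ come from this component, and on the values of all the other $Z_i$. If $j$ variables remain free, an interval of length $\rho$ has conditional probability at most $2^{-j}$. Averaging gives $Q(Y,\rho)\le(1-\omega)^r$, so $r\le C\ell$ by (8).

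(iii) Finally we count the scales that contribute to (6). At most $C\ell$ elements of $T_\ell$ are below $4M\rho$, and for these we use (7) with all indices.

For the others take $L=\{i:|w_i|>\rho\}$. By (9), $|L|\le M$ and $\sum_{i\notin L}w_i^2\le M\rho^2\le\tau^2$, so (7) applies. Also $I_\tau(x)=EI^L_\tau(x-\sum_{i\notin L}\epsilon_iw_i)$. Thus it suffices to show that, for each $x'$, at most $C\ell^2$ scales $\tau\ge4M\rho$ have $I^L_\tau(x')\ne0$.

For such a scale, some $y$ in the support of $\nu_L$ has $x'-y\in[\tau/2,2\tau]$. Replacing each $w_i$, $i\in L$, by its approximating combination moves $y$ by at most $M\rho\le\tau/4$. Hence $[\tau/4,3\tau]$ contains an integer combination of

$$x',\ u_1,\dots,u_r,\ v_1,\dots,v_k$$

with coefficients at most $M$ in absolute value.

Keep every fifth such scale, and let $J$ be the number kept. We obtain $J$ positive combinations, each more than twice the previous one. Their $2^J$ subset sums are distinct, and have coefficients at most $JM$ in absolute value. Therefore

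$$2^J\le(2JM+1)^{r+k+1}.$$

Thus $J\le C\ell(\ell+\log(J+1))$, and so $J\le C\ell^2$. This proves (6). $\Box$

### 2.2 The Effect of One Switch

From now on constants depend only on $d$. We assume that $n$ exceeds a sufficiently large constant, since (1) is otherwise trivial.

Fix the array and a real $x$. Introduce commuting variables $z_{ab}=z_{ba}$ for $a\ne b$, write $z^G=\prod_{ab\in G}z_{ab}$, and define a linear functional on polynomials by

$$\mathcal L(z^G)=F_G(x).$$

It is invariant under permutations of the seats. For pairs $P=(a,a')$ and $P'=(b,b')$ involving four distinct seats, let

$$D(P,P')=D(P',P)=z_{ab}z_{a'b'}-z_{ab'}z_{a'b}.\tag{10}$$

Writing $e(a,b)=e_{\sigma(a)\sigma(b)}$, we associate with (10) the *increment*

$$v=e(a,b')+e(a',b)-e(a,b)-e(a',b').$$

We use the following case of the inequality of Finner (1992). If $f_1,\dots,f_k$ are nonnegative functions of a family of independent variables, and each variable enters at most two of them, then $E\prod_jf_j\le\prod_j(Ef_j^2)^{1/2}$.

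**Lemma 2** *Let $H$ be a plan with $m(H)\le n/4$, and let $B$ be a set of at most $12d^2$ seats. Let $G$ agree with $H$ on all pairs not contained in $B$. Let $D_1,\dots,D_k$, $2\le k\le4$, be of the form (10) and involve only seats of $B$, no seat being involved in more than two of them. Then*

$$|\mathcal L(D_1\cdots D_k\,z^G)|\le Cn^{-k/2}.$$

**Proof**: A *star* consists of a seat with $d$ distinct neighbors in $H$, called its center, together with those neighbors. At least $n/2$ seats are centers. For a small constant $c>0$ and $N=\lfloor cn\rfloor$, we can therefore greedily choose $2N+4$ disjoint stars which avoid $B$ and cover at most $n/2$ seats.

Pair their centers as $(u_i,u_i')$, $1\le i\le N+2$. Interchanging the occupants of $u_i$ and $u_i'$ changes $U_H$ by

$$w_i=\sum_{y\sim u_i}\{e(u_i',y)-e(u_i,y)\}-\sum_{y\sim u_i'}\{e(u_i',y)-e(u_i,y)\}.\tag{11}$$

Since the stars are disjoint, these changes add, and $w_1,\dots,w_{N+2}$ are exchangeable. Put $w=(w_1,\dots,w_N)$.

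Let $v_j$ be the increment of $D_j$, and let $G^+$ be $G$ with the edges of the positive term of each $D_j$ added. Then

$$\mathcal L(D_1\cdots D_kz^G)=E\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\,\mathbf 1\Big(U_{G^+}+\sum_{j\in S}v_j\le x\Big).$$

Perform each of the first $N$ interchanges independently with probability $1/2$. This keeps $\sigma$ uniform, leaves the $v_j$ unchanged, and adds $\sum_i\epsilon_iw_i$ to $U_{G^+}$. The expectation therefore equals $E\,\nu(-\infty,x-U_{G^+}]$, and Lemma 1(c) gives

$$|\mathcal L(D_1\cdots D_kz^G)|\le C\,E\prod_j\alpha_w(v_j).\tag{12}$$

Let $\mathcal F$ be generated by the occupants of the first $N$ pairs of stars. Given $\mathcal F$, the sequence $w$ is fixed, and the remaining subjects, at least $n/2$ in number, are uniformly arranged in the remaining seats. Thus

$$\beta=E[\alpha_w(v)^2\mid\mathcal F]$$

is the same for every increment $v$ on four remaining seats.

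The $v_j$ involve at most 16 seats. The conditional law of their occupants has density at most 2 with respect to sampling with replacement. Extend each factor in (12) by zero when two of its four occupants coincide. Finner's inequality then gives

$$E\Big[\prod_j\alpha_w(v_j)\,\Big|\,\mathcal F\Big]\le2\beta^{k/2}.$$

As $k\le4$, it remains to prove that $E\beta^2\le C/n^2$.

Let $w^+=(w_1,\dots,w_{N+2})$. By Lemma 1(a), $\alpha_w\le4\alpha_{w^+}$. Exchangeability and Lemma 1(b) for $w^+$ now give

$$E\alpha_w(w_{N+1})^2\le\frac Cn,\qquad E[\alpha_w(w_{N+1})^2\alpha_w(w_{N+2})^2]\le\frac C{n^2}.\tag{13}$$

Choose two seats outside all the stars, one for each of $i=N+1,N+2$. Define $\tilde w_i$ by substituting that seat for one neighbor of $u_i$ in (11). Replacing either or both of $w_{N+1},w_{N+2}$ by the corresponding $\tilde w_i$ does not change their joint law with $w$. Moreover,

$$v=w_{N+1}-\tilde w_{N+1}\quad\text{and}\quad v'=w_{N+2}-\tilde w_{N+2}$$

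are increments on disjoint sets of remaining seats. By (13) and subadditivity,

$$E\beta\le C/n,\qquad E[\alpha_w(v)^2\alpha_w(v')^2]\le C/n^2.$$

Write $\beta^2$ as a conditional expectation over two independent ordered samples, each of four distinct remaining subjects. Given the first sample, the second meets it with probability at most $32/n$. Given that they are disjoint, they are distributed as the occupants of eight distinct seats. Since $\alpha_w\le1$,

$$\beta^2\le E[\alpha_w(v)^2\alpha_w(v')^2\mid\mathcal F]+32\beta/n.$$

Taking expectations completes the proof. $\Box$

**Lemma 3** *Let the plans $H$ and $H'$ differ by a switch, with $m(H)\le n/4$. Then $\|F_H-F_{H'}\|\le Cn^{-1}$. The bound improves to $Cn^{-3/2}$ if both plans are simple, and to $Cn^{-2}$ if both are simple and have no triangles.*

**Proof**: We begin with an identity, which we call *reflection at* $P=(b,b')$. Suppose that $b$ and $b'$ have equal degrees in a loopless multigraph $G$, and that the polynomial $f$ changes sign when $b$ and $b'$ are interchanged.

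Omitting any edges $bb'$, list the edges at $b$ as $bc_1,\dots,bc_r$ and those at $b'$ as $b'c_1',\dots,b'c_r'$. When $G$ is simple, give each common neighbor the same index in both lists. Interchanging $b$ and $b'$ replaces $bc_j,b'c_j'$ by $bc_j',b'c_j$ for every $j$. Call the resulting multigraph $\bar G$. By invariance, $\mathcal L(fz^G)=\frac12\mathcal L(f(z^G-z^{\bar G}))$. Making the replacements one at a time gives

$$\mathcal L(fz^G)=\frac12\sum_{j:\,c_j\ne c_j'}\mathcal L\big(f\,D(P,(c_j,c_j'))\,z^{G_j}\big),\tag{14}$$

where $G_j$ results from making the first $j-1$ replacements and deleting the edges $bc_j,b'c_j'$. Edges not meeting $P$ are unaffected. Each seat outside $P$ has as many edges to $P$ in $G_j$ as in $G$, except that $c_j$ and $c_j'$ each have one fewer.

Now write $H=G+ab+a'b'$ and $H'=G+ab'+a'b$, and put $P_1=(a,a')$, $P_2=(b,b')$. Then

$$F_H(x)-F_{H'}(x)=\mathcal L(D(P_1,P_2)z^G).$$

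We reflect at most three times, producing at most $d^3$ terms. All changes take place among the seats within distance 2 of $P_1\cup P_2$ in $H$, and these seats serve as $B$ in Lemma 2.

(i) Reflection at $P_2$ gives terms

$$\mathcal L\big(D(P_1,P_2)D(P_2,P_3)z^{G'}\big).$$

Lemma 2 with $k=2$ proves the first bound.

(ii) If both plans are simple, $G$ has no edge between $P_1$ and $P_2$. Hence $P_3$ is disjoint from $P_1$, and the edges at $P_1$ are the same in $G'$ as in $G$. We may therefore reflect at $P_1$, obtaining terms

$$\mathcal L\big(D(P_0,P_1)D(P_1,P_2)D(P_2,P_3)z^{G''}\big),$$

with $P_0$ and $P_3$ both disjoint from $P_1\cup P_2$. No seat is involved in all three factors, so Lemma 2 with $k=3$ proves the second bound.

(iii) Suppose also that neither plan has a triangle. Then no seat is adjacent in $G$ to both $P_1$ and $P_2$, since it would complete a triangle in $H$ or in $H'$. Thus $P_3$ is disjoint from $P_0$, and the second reflection did not affect the edges at $P_3$. Both seats of $P_3$ have degree $d-1$ in $G''$, and neither is adjacent there to $P_1$.

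Neither is adjacent to $P_2$ in $G''$ either. Indeed, by our indexing they are not common neighbors of $b$ and $b'$ in $G$. So each had exactly one edge to $P_2$, and that edge was deleted.

Reflection at $P_3$ now supplies a fourth factor $D(P_3,P_4)$, with $P_4$ disjoint from $P_1\cup P_2\cup P_3$. The pair $P_4$ may meet $P_0$, but every seat is still involved in at most two factors. Lemma 2 with $k=4$ proves the last bound. $\Box$

### 2.3 Upper Bound

Call a plan *good* if it is simple and has no triangles.

**Lemma 4** *Any two good plans satisfy $\|F_H-F_{H'}\|\le C/n$.*

**Proof**: We split off components isomorphic to $K_{d,d}$, one at a time. As long as more than a suitable constant $C_0$ of seats remain, choose among them $a_1,\dots,a_d,b_1,\dots,b_d$ at pairwise distance at least 5. Denote the neighbors of $a_i$ by $a_{i1},\dots,a_{id}$, and those of $b_j$ by $b_{j1},\dots,b_{jd}$. For each $(i,j)$ in turn, switch

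$$a_ia_{ij},\ b_jb_{ji}\quad\text{to}\quad a_ib_j,\ a_{ij}b_{ji}.$$

After $d^2$ switches the chosen seats form a component $K_{d,d}$.

Every intermediate plan is good. The new edges are distinct, and each joins seats whose distance at the start of the round was at least 3. So no edge is repeated, and no triangle has exactly one new edge. Two new edges that meet are both of the form $a_ib_j$, and completing them to a triangle would require an edge $a_ia_{i'}$ or $b_jb_{j'}$, which is absent.

Carry out $\lceil(n-C_0)/(2d)\rceil$ rounds in each of $H$ and $H'$. By Lemma 3, these $O(n)$ switches change each distribution function by at most $C/n$. After relabeling, the two plans differ only on a set of at most $C_0$ seats.

A bounded number of further switches makes them equal, as in Hakimi (1963). To see this, color a pair of seats red if its multiplicity is larger in the first plan, and blue if it is larger in the second. If the plans differ, equality of degrees gives a walk $y_0y_1y_2y_3y_4$ of alternating colors, and necessarily $y_i\ne y_{i+2}$. Since $y_0y_1$ and $y_3y_4$ have different colors, we cannot have both $y_0=y_3$ and $y_1=y_4$. So there is an alternating path on four distinct seats.

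In the plan where its two outer pairs are in excess, switch them to the middle pair and the pair of endpoints. This lowers the sum of the absolute differences of multiplicities by at least 2. Each such switch costs at most $C/n$ by Lemma 3. $\Box$

Now let $H$ be any plan with $m(H)\le n/4$. Given an edge $ab$, we can switch it with an edge whose endpoints are at distance at least 3 from both $a$ and $b$. The two new edges are not repeated and lie in no triangle. Thus at most $m(H)$ switches make the plan simple, and at most $t(H)$ further switches, between simple plans, make it good.

In particular a good plan $H_0$ exists, and Lemmas 3 and 4 give

$$\|F_H-F_{H_0}\|\le C\left(\frac{1+m(H)}n+\frac{t(H)}{n^{3/2}}\right).\tag{15}$$

When $m(H)>n/4$, (15) is trivial.

Let $\Gamma$ be the union, with multiplicities, of $d$ independent uniform perfect matchings. Then $F^{*d}=EF_\Gamma$. Two of the matchings share $n/(2(n-1))$ edges on average, and the sides of a triangle must come from three different matchings. Hence

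$$\frac12\le Em(\Gamma)\le\binom d2,\qquad Et(\Gamma)\le\binom n3\frac{d^3}{(n-1)^3}\le d^3.\tag{16}$$

Averaging (15) over $\Gamma$ gives $\|F^{*d}-F_{H_0}\|\le C/n$, and (1) follows.

### 2.4 Lower Bound

One array serves for all simple plans $H$. Let $0<\varepsilon\le d^{-1/2}$, $r=\lfloor\varepsilon\sqrt n\rfloor$ and $p=r/n$, so that $np^2\le\varepsilon^2$. The constants $C$ below do not depend on $\varepsilon$. Set $e_{ij}=1$ if $i,j\le r$, and $e_{ij}=0$ otherwise.

If $i_j(G)$ denotes the number of independent sets of size $j$ in a plan $G$, then $F_G(0)=i_r(G)/\binom nr$. Also

$$F_H(0)\ge1-EU_H\ge1-dnp^2/2\ge1/2.\tag{17}$$

We compare the polynomials $\mathcal I_G(\lambda)=\sum_ji_j(G)\lambda^j$ through their logarithms, in the manner of Davies, Jenssen and Perkins (2021). Write

$$\frac{\mathcal I_G(\lambda)}{\mathcal I_H(\lambda)}=1+\sum_{j\ge2}b_j\lambda^j=\exp\Big(\sum_{j\ge2}\gamma_j\lambda^j\Big).$$

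Let $m=m(G)$. Inclusion and exclusion gives

$$i_2(G)-i_2(H)=m,\qquad i_3(G)-i_3(H)=mn+t(H)-t(G)+O(m).$$

Dividing by $\mathcal I_H=1+n\lambda+\cdots$, we find

$$b_2=\gamma_2=m,\qquad b_3=\gamma_3=t(H)-t(G)+O(m).\tag{18}$$

For a graph of maximum degree at most $d$, the polynomial $\mathcal I_G$ has no complex zeros with $|\lambda|<1/(e(d+1))$ (Shearer 1985; see Scott and Sokal 2005). Factoring $\mathcal I_G$ and $\mathcal I_H$, which have degree at most $n$, shows that $|\gamma_j|\le2n(e(d+1))^j$. Since $m\le dn/2$,

$$y:=\sum_{j\ge2}|\gamma_j|(2p)^j\le C(mp^2+np^3)\le C.$$

Expanding the exponential therefore gives

$$\sum_{j\ge4}|b_j|(2p)^j\le\sum_{j\ge4}|\gamma_j|(2p)^j+e^y-1-y\le C(1+m)np^4\le C(1+m)\varepsilon^2p^2.\tag{19}$$

Counting the ways to add a seat to an independent set gives

$$(n-(d+1)(j-1))\,i_{j-1}(H)\le j\,i_j(H)\le n\,i_{j-1}(H).$$

Hence, for large $n$, the ratios $\rho_j=i_{r-j}(H)/i_r(H)$ satisfy $\rho_j\le(2p)^j$ for all $j\le r$, and $\rho_j\ge(p/2)^j$ for $j=2,3$. By (18) and (19),

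$$\frac{F_G(0)}{F_H(0)}-1=\sum_{j=2}^rb_j\rho_j\ge\frac{mp^2}4+\frac{t(H)p^3}8-C(m+t(G))p^3-C(1+m)\varepsilon^2p^2.$$

Average over $G=\Gamma$ and use (16). Choosing first $\varepsilon$ small and then $n_0$ large, both depending only on $d$, we obtain

$$\frac{F^{*d}(0)}{F_H(0)}-1\ge\frac{p^2}{16}+\frac{t(H)p^3}8.$$

Together with (17) and $p\ge\varepsilon/(2\sqrt n)$, this proves (2). $\Box$

## References

Arak, T. V. (1980). On the approximation of $n$-fold convolutions of distributions having a non-negative characteristic function with accompanying laws. *Theory Probab. Appl.* 25, 221–243.

Arak, T. V. and Zaitsev, A. Yu. (1988). Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* 174.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 625–635.

Barbour, A. D. and Chen, L. H. Y. (2005). The permutation distribution of matrix correlation statistics. In *Stein's Method and Applications*. World Scientific.

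Barbour, A. D. and Eagleson, G. K. (1986). Random association of symmetric arrays. *Stochastic Anal. Appl.* 4, 239–281.

Cai, L., Guo, X. and Zhu, L. (2026). Boundary effects and graph design in boosted Chatterjee rank tests. arXiv:2612.22324.

Davies, E., Jenssen, M. and Perkins, W. (2021). A proof of the upper matching conjecture for large graphs. *J. Combin. Theory Ser. B* 151, 393–416.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

Ghosh, S. (2009). $L^p$ bounds for a central limit theorem with involutions. arXiv:0905.1150.

Goldstein, L. (2005). Berry–Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. *J. Appl. Probab.* 42, 661–683.

Goldstein, L. and Rinott, Y. (2003). A permutation test for matching and its asymptotic distribution. *Metron* 61, 375–388.

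Hakimi, S. L. (1963). On realizability of a set of integers as degrees of the vertices of a linear graph II. *J. Soc. Indust. Appl. Math.* 11, 135–147.

Kolchin, V. F. and Chistyakov, V. P. (1973). On a combinatorial limit theorem. *Teor. Veroyatnost. i Primenen.* 18, 767–777.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Rosenbaum, P. R. (2005). An exact distribution-free test comparing two multivariate distributions based on adjacency. *J. Roy. Statist. Soc. Ser. B* 67, 515–530.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118, 1151–1261.

Shearer, J. B. (1985). On a problem of Spencer. *Combinatorica* 5, 241–245.

Tao, T. and Vu, V. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169, 595–632.

Zaitsev, A. Yu. (1988). Estimates for the closeness of successive convolutions of multidimensional symmetric distributions. *Probab. Theory Related Fields* 79, 175–200.

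Zhao, L., Bai, Z., Chao, C.-C. and Liang, W.-Q. (1997). Error bound in a central limit theorem of double-indexed permutation statistics. *Ann. Statist.* 25, 2210–2227.
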